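# CONVERGENCE ANALYSIS OF COLLECTIVE MULTIGRID METHODS FOR SEMIDEFINITE MULTIPHASE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The V-cycle with collective Gauss-Seidel smoothing and an exact coarsest solve is studied for linear finite element discretizations of $N$ coupled diffusion equations with Neumann conditions. The conductivity and exchange matrices are positive semidefinite and constant on subdomains resolved by the coarsest mesh. For partitions without cross points, the cycle is shown to be a uniform preconditioner for a different problem, which carries an explicit extra exchange term on the interfaces. This determines the convergence rate up to constants independent of the mesh size, the coefficients and $N$, and it leads to an interface correction that restores uniform convergence. For constant positive conductivities, fixed $N$ and an arbitrary partition, the cycle converges uniformly in the mesh size and the exchange coefficients if and only if a bottleneck ratio of the conductivities on the exchange graph stays bounded. The condition always holds for two phases and can fail for three, even in one space dimension. A lithium-ion battery model serves as an illustration.

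*Mathematics subject classification:* 65F10, 65N22, 65N55.

*Key words:* Semidefinite systems, Multigrid, Collective smoothing, Parallel sum, Energy norm convergence.

## 1. Introduction

This paper concerns multigrid methods for the semidefinite bilinear form

$$a(u,v)=\sum_{m=1}^M\int_{\Omega_m}\Big(\sum_{j=1}^d(D_m\partial_ju,\partial_jv)+(C_mu,v)\Big)dx,\qquad u,v\in H^1(\Omega)^N. \tag{1.1}$$

The subdomains $\Omega_m$ partition $\Omega\subset\mathbb R^d$, $d\le3$. The conductivity matrices $D_m$ and the exchange matrices $C_m$ are symmetric and positive semidefinite of order $N$. Such forms describe porous electrodes, bidomain models and multiple-network flows. Singular $D_m$ allow a phase to be absent from a subdomain.

Wu, Lee, Xu and Zikatanov [11, Theorem 4.1] treated a two-phase battery model of this type. They relaxed both potentials at a node simultaneously and proved convergence uniformly in the mesh size and the solid conductivity. Their exchange coefficient and electrolyte conductivity equal one. We ask which systems of phases share this robustness, and what determines the rate for those that do not.

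For $N=1$, Kolev, Xu and Zhu [7] gave upper bounds for piecewise constant coefficients. When the conductivity is constant, their bounds do not depend on the reaction coefficient. For systems, Piersanti et al. [10] built preconditioners by diagonalizing a conductivity matrix and an exchange matrix by congruence. We borrow this device, but in (1.1) the diagonalizing basis changes from one subdomain to the next. Robust results are also known for discontinuous Galerkin methods [8] and for two-level methods with one coupling parameter [4]. Several independent penalties on a fixed mesh are treated in [2]. To our knowledge, no two-sided estimate of the conforming V-cycle for (1.1) has been given.

Write the squared energy norm convergence rate as $1-1/K$, and let $h$ be the mesh size. For partitions resolved by the coarsest mesh, we prove the following.

- Without cross points, $K$ is equivalent to an explicit generalized eigenvalue whose problem has $N$ unknowns per interface (Theorems 2.1 and 2.2). No commutativity or ordering of the matrices is assumed.
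- Suppose the conductivities are positive constants and the phases exchange along the edges of a graph. For fixed $N$, the worst $K$ over all exchange coefficients lies between multiples of $\min\{\sqrt B,h^{-1}\}$ and $B$, where $B$ is the bottleneck ratio (3.1). The first is the exact order without cross points (Theorem 3.1), and the second is attained in three dimensions. Hence the scalar robustness for constant conductivity extends to two phases but not to three.
- Without cross points, one additional interface correction gives uniform convergence for all $D_m$, $C_m$ and $N$ (Theorem 4.1).

We write $|g|_C^2=(Cg,g)$ and $\|v\|_{C,X}^2=\int_X|v|_C^2$. The energy seminorm is $|v|_a=a(v,v)^{1/2}$. Constants in $\lesssim$ and $\simeq$ depend only on the partition, the coarsest mesh and shape regularity. Those in $\lesssim_N$ and $\simeq_N$ may also depend on $N$.

Section 2 gives the convergence rate estimate, Section 3 the condition on the exchange graph, and Section 4 the interface correction. Section 5 returns to the battery. One technical result, Lemma 2.3, is proved in Section 6.

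## 2. Convergence Rate Estimate for the Collective V-Cycle

### 2.1. Notation and assumptions

Let $\Omega$ and $\Omega_1,\dots,\Omega_M$, $M\ge2$, be bounded connected Lipschitz polyhedra, and let $a\neq0$. A simplicial mesh $\mathcal T_0$ resolves the partition. Uniform refinement gives shape regular meshes $\mathcal T_k$ of size $\simeq h_k=2^{-k}$, $0\le k\le J$, where $J\ge1$ and $h=h_J$. Let $S_k$ be the space of continuous piecewise linear functions, with nodal basis $\phi_{k,z}$. Put $V_k=S_k^N$ and $V=V_J$, and let $\mathcal N\subset V$ be the null space of $a$.

The union of the faces shared by two subdomains, if nonempty, is an *interface* $\Gamma$. For $d=1$ it is a point with counting measure. The union of the interfaces of $\Omega_m$ is denoted by $\Gamma_m$. It contains every point that $\bar\Omega_m$ shares with another closed subdomain. The partition has *no cross points* if the interfaces are pairwise disjoint, as for layers or separated inclusions.

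The method performs exact corrections on the nodal spaces $\phi_{k,z}\mathbb R^N$ for $k=J,\dots,1$, in any order within a level, and then on $V_0$. Number these spaces $\alpha=1,\dots,n$ in that order, and let $P_\alpha$ be the corresponding $a$-orthogonal projections in $V/\mathcal N$. Set

$$E=(I-P_n)\cdots(I-P_1),\qquad |E|_a^2=1-\frac1K.$$

The reverse sweep is the $a$-adjoint $E^*$, and the symmetric V-cycle is $E^*E$.

For a trace $t$ of a level $k$ function on the interfaces, let $Z_kt$ be its level $k$ extension by zero at all other nodes. Let $\omega$ be $\Omega$ or a subdomain, $X\subset\bar\omega$ a union of coarse faces, and $Q_k$ the $L^2(\omega)$ projection onto $S_k|_\omega$. We use the following standard estimates [3, 9, 12] for $v\in S_J$, $u\in S_l$, $w\in S_k$ and $l\le k$:

$$\sum_{k=0}^Jh_k^{-2}\|v-Q_kv\|_\omega^2\lesssim\|\nabla v\|_\omega^2, \tag{2.1}$$

$$|(\nabla u,\nabla w)_\omega|\lesssim2^{-(k-l)/2}h_k^{-1}\|\nabla u\|_\omega\|w\|_\omega, \tag{2.2}$$

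$$\|\nabla w\|_\omega\lesssim h_k^{-1}\|w\|_\omega,\qquad \|w\|_X^2\lesssim h_k^{-1}\|w\|_\omega^2,\qquad \|Z_kw\|_{\Omega_m}^2\simeq h_k\|w\|_{\Gamma_m}^2. \tag{2.3}$$

Mass matrices are equivalent to their diagonals, so for $w\in V_k$,

$$\sum_z|w(z)\phi_{k,z}|_a^2\simeq\|w\|_k^2:=\sum_m\big(h_k^{-2}\|w\|_{D_m,\Omega_m}^2+\|w\|_{C_m,\Omega_m}^2\big). \tag{2.4}$$

Finally, Young's convolution inequality gives, in any seminorm,

$$\sum_kh_k^{-1}\Big\|\sum_{l>k}x_l\Big\|^2\lesssim\sum_{l\ge1}h_l^{-1}\|x_l\|^2,\qquad \sum_kh_k\Big\|\sum_{l\le k}x_l\Big\|^2\lesssim\sum_lh_l\|x_l\|^2. \tag{2.5}$$

The next lemma is the operator form of the identity in [14] and [11, Corollary 3.1]. We include its short proof.

**Lemma 2.1.** *The operator $I-E^*E$ is invertible on $V/\mathcal N$, and*

$$\|v\|_*^2:=a\big((I-E^*E)^{-1}v,v\big)=\min\sum_\alpha|y_\alpha|_a^2,\qquad y_\alpha=P_\alpha\sum_{\beta\ge\alpha}v_\beta.$$

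*The minimum is over all subspace decompositions $v=\sum v_\alpha$ modulo $\mathcal N$. A minimizer satisfies $\sum|v_\alpha|_a^2\le4\|v\|_*^2$. Moreover, $|v|_a\le\|v\|_*$ and $K=\sup_{v\notin\mathcal N}\|v\|_*^2/|v|_a^2$.*

*Proof.* Let $d_\alpha(e)$ be the correction subtracted from an error $e$ at step $\alpha$. After that step the error is orthogonal to the $\alpha$th space. Hence

$$a\Big(e,\sum v_\alpha\Big)=\sum a(d_\alpha(e),y_\alpha),\qquad a((I-E^*E)e,e')=\sum a(d_\alpha(e),d_\alpha(e')).$$

These identities imply invertibility. With $e=(I-E^*E)^{-1}v$, the Cauchy-Schwarz inequality gives $\|v\|_*^2\le\sum|y_\alpha|_a^2$. Choose the $v_\alpha$ backwards so that $y_\alpha=d_\alpha(e)$. The identities then show that $\sum v_\alpha=v$ and that equality holds.

Expanding the squares gives $\sum|y_\alpha|_a^2=|v|_a^2+\sum|y_\alpha-v_\alpha|_a^2$, from which both inequalities follow. The formula for $K$ is the Rayleigh quotient for $(I-E^*E)^{-1}$. □

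### 2.2. Admittance matrices

For semidefinite $D,C$, define $F_J(D,C)=hC$ and

$$|g|_{F_k(D,C)}^2=\min_{y\in\mathbb R^N}\big(h_k^{-1}|g-y|_D^2+h_k|y|_C^2\big)\quad(k<J),\qquad F=\sum_{k=0}^JF_k. \tag{2.6}$$

For $k<J$, $F_k$ is the parallel sum of $h_k^{-1}D$ and $h_kC$ in the sense of Anderson and Duffin [1]. Each $F_k$ is monotone and jointly homogeneous in $(D,C)$, and $hC\le F(D,C)\le2C$.

Two semidefinite quadratic forms are diagonal in a common basis. We call the coordinates in such a basis *modes*, and write $(\kappa,\rho)$ for the entries of $(D,C)$ in a mode. Then $F_k$ and $F$ are diagonal too, with entries $f_k(\kappa,\rho)$ and $f(\kappa,\rho)$. The minimizer in (2.6) can be chosen linear in $g$. Our estimates use only forms that are diagonal in the basis, so its conditioning never enters.

For a mode, let $\nu$ be the first $k<J$ with $\rho h_k^2\le\kappa$, and let $\nu=J$ if there is none. Then

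$$\kappa\le4\rho h_k^2\quad(k\le\nu,\ \nu\ge1),\qquad \rho h_k^2\le\kappa\quad(k\ge\nu,\ \nu<J). \tag{2.7}$$

Since $f_k\simeq\min\{\kappa/h_k,\rho h_k\}$ for $k<J$, summing two geometric series gives

$$f(\kappa,\rho)\simeq\rho h_\nu\simeq\min\{\rho,\sqrt{\kappa\rho}\}+h\rho. \tag{2.8}$$

For an interface $\Gamma$ between $\Omega_m$ and $\Omega_{m'}$, put

$$D_\Gamma=D_m+D_{m'},\quad C_\Gamma=C_m+C_{m'},\quad Y_m=F(D_m,C_m),\quad Y_\Gamma=F(D_\Gamma,C_\Gamma).$$

The matrix $Y_m$ plays the role of the admittance of $\Omega_m$. By (2.6), $Y_\Gamma\ge Y_m+Y_{m'}$, which is the series-parallel inequality of [1]. The gap in this inequality will govern the convergence.

**Lemma 2.2.** *For $u\in S_J$ and $v\in V$,*

$$\sum_kh_k^{-1}\|u-Q_ku\|_X^2\lesssim\|\nabla u\|_\omega^2,\qquad \sum_m\|v\|_{Y_m,\Gamma_m}^2\lesssim|v|_a^2.$$

*Proof.* Write $u-Q_ku=\sum_{l>k}(Q_l-Q_{l-1})u$ and apply (2.5), (2.3) and (2.1). This proves the first estimate. For a mode $u$ of $v$ on $\omega=\Omega_m$,

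$$\rho h_\nu\|u\|_{\Gamma_m}^2\lesssim\rho h_\nu\|Q_\nu u\|_{\Gamma_m}^2+\rho h_\nu\|u-Q_\nu u\|_{\Gamma_m}^2.$$

The first term is $\lesssim\rho\|u\|_\omega^2$. The second vanishes if $\nu=J$, and otherwise is $\lesssim\kappa\|\nabla u\|_\omega^2$ by (2.7) and the first estimate. Now use (2.8). □

### 2.3. Norm equivalence and convergence rate

**Lemma 2.3.** *For any partition and any $t_k\in V_k$, $0\le k\le J$, with $t_J=v$ on the interfaces,*

$$\|v\|_*^2\lesssim|v|_a^2+\sum_m\sum_{k=0}^J\big(h_k^{-1}\|v-t_k\|_{D_m,\Gamma_m}^2+h_k\|t_k\|_{C_m,\Gamma_m}^2\big). \tag{2.9}$$

*Proof.* See Section 6. □

We can now identify the problem that the cycle preconditions.

**Theorem 2.1.** *If there are no cross points, then*

$$\|v\|_*^2\simeq|v|_a^2+\sum_\Gamma\|v\|_{Y_\Gamma,\Gamma}^2\qquad\forall v\in V.$$

*The lower bound for $\|v\|_*$ holds for every partition.*

*Proof.* Take a minimizer in Lemma 2.1. Let $v_k$ be the sum of its level $k$ terms, and put $s_k=\sum_{l\le k}v_l$. Since $s_J-v\in\mathcal N$ and $Y_\Gamma\le2C_\Gamma$, we have $\|s_J-v\|_{Y_\Gamma,\Gamma}=0$. Choose $y=s_k$ pointwise in (2.6). By (2.5), (2.3) and (2.4),

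$$\|v\|_{Y_\Gamma,\Gamma}^2\le\sum_k\big(h_k^{-1}\|s_J-s_k\|_{D_\Gamma,\Gamma}^2+h_k\|s_k\|_{C_\Gamma,\Gamma}^2\big)\lesssim|v_0|_a^2+\sum_{k\ge1}\|v_k\|_k^2\lesssim\|v\|_*^2.$$

This proves the lower bound.

For the upper bound, let $\Pi_k$ be the componentwise $L^2(\Gamma)$ projection onto level $k$ traces. Best approximation and Lemma 2.2, applied from each side of $\Gamma$, give

$$\sum_kh_k^{-1}\|v-\Pi_kv\|_{D_\Gamma,\Gamma}^2\lesssim|v|_a^2. \tag{2.10}$$

For $k<J$, let $t_k|_\Gamma$ be the linear minimizer in (2.6) for $(D_\Gamma,C_\Gamma)$ and $g=\Pi_kv$. These choices are compatible because the interfaces are disjoint. By orthogonality, the contribution of $\Gamma$ and level $k$ to (2.9) is

$$h_k^{-1}\|v-\Pi_kv\|_{D_\Gamma,\Gamma}^2+\|\Pi_kv\|_{F_k(D_\Gamma,C_\Gamma),\Gamma}^2,$$

also for $k=J$. The last term is at most $\|v\|_{F_k(D_\Gamma,C_\Gamma),\Gamma}^2$. Sum over $k$ and use (2.10). □

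For a collection $g=(g_\Gamma)$ of vectors in $\mathbb R^N$, one for each interface, define

$$\mathcal E(g)=\sum_m\Big(\sum_{\Gamma\subset\Gamma_m}|g_\Gamma|_{Y_m}^2+\sum_{\Gamma,\Gamma'\subset\Gamma_m}|g_\Gamma-g_{\Gamma'}|_{D_m}^2\Big).$$

**Theorem 2.2.** *Assume that there are no cross points. Let $\Lambda$ be the least number $\ge1$ such that*

$$\sum_\Gamma|g_\Gamma|_{Y_\Gamma}^2\le\Lambda\,\mathcal E(g)\qquad\forall g.$$

*Then $K\simeq\Lambda$ and $\Lambda\le2/h$.*

*Proof.* The bound on $\Lambda$ follows from $hC\le F(D,C)\le2C$. Choose $x_\Gamma\in\Gamma$ and average over the product of the interfaces. Lemma 2.2, with the trace and Poincaré inequalities on each subdomain, gives

$$\operatorname{avg}\mathcal E\big((v(x_\Gamma))_\Gamma\big)\lesssim|v|_a^2. \tag{2.11}$$

Thus $\sum_\Gamma\|v\|_{Y_\Gamma,\Gamma}^2\lesssim\Lambda|v|_a^2$, and $K\lesssim\Lambda$ by Theorem 2.1.

Conversely, regard $g$ as a piecewise constant trace, and fix one interface $\Gamma^0$ of each $\Omega_m$. Define $w_g\in V$ in each mode on $\Omega_m$ by

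$$w_g=Z_\nu g\quad(\nu\ge1),\qquad w_g=g_{\Gamma^0}+Z_0(g-g_{\Gamma^0})\quad(\nu=0).$$

Its trace is $g$ from both sides. By (2.3), (2.7) and (2.8),

$$|w_g|_a^2\lesssim\mathcal E(g). \tag{2.12}$$

Therefore $\sum_\Gamma|g_\Gamma|_{Y_\Gamma}^2\lesssim\|w_g\|_*^2\lesssim K\mathcal E(g)$. □

## 3. A Necessary and Sufficient Condition for Robustness

In this section the conductivities have no jumps: $D_m=D=\operatorname{diag}(\kappa_1,\dots,\kappa_N)$ with all $\kappa_i>0$. Let $G$ be a graph on the phases, and let $\ell_{ij}$ be the difference of the $i$th and $j$th unit vectors. The exchange matrices are Laplacians on $G$,

$$C_m=\sum_{ij\in G}r_{ij}^m\,\ell_{ij}\ell_{ij}^t,\qquad r_{ij}^m\ge0.$$

Define the *bottleneck ratio*

$$B=\max\frac{\min\{\kappa_{i_0},\kappa_{i_q}\}}{\min_{0\le l\le q}\kappa_{i_l}}\ge1, \tag{3.1}$$

where the maximum is over all simple paths $(i_0,\dots,i_q)$ in $G$, $q\ge0$. It is large when a path between two good conductors passes through a poor one.

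Write $x:y=xy/(x+y)$. The minimum of $|u|_D^2$ subject to $u_i-u_j=\eta$ is $(\kappa_i:\kappa_j)\eta^2$. Hence

$$F_k(D,r\ell_{ij}\ell_{ij}^t)=f_k(\kappa_i:\kappa_j,\,r)\,\ell_{ij}\ell_{ij}^t. \tag{3.2}$$

**Lemma 3.1.** *Let $C=\sum_{m\in I}C_m$ for a set $I$ of subdomains. Then*

$$F_k(D,C)\lesssim_NB\sum_{m\in I}F_k(D,C_m),\qquad F(D,C)\lesssim_N\sqrt B\sum_{m\in I}Y_m.$$

*Proof.* Let $H$ be a spanning forest of $G$ of maximal weight for $r_{ij}=\sum_{m\in I}r_{ij}^m$. The ends of any other edge are joined in $H$ by edges of at least its weight. Consequently $C\lesssim_N\sum_{ij\in H}r_{ij}\ell_{ij}\ell_{ij}^t$.

Removing an edge $ij\in H$ splits its tree into two parts. Let $A_{ij}$ be a part whose largest conductivity is the smaller one. The path joining the best conductors of the two parts contains $i$ and $j$, so

$$\max_{p\in A_{ij}}\kappa_p\le B\min\{\kappa_i,\kappa_j\}\le2B(\kappa_i:\kappa_j).$$

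Given numbers $\eta_{ij}$, put $x=\sum_{ij\in H}\pm\eta_{ij}\mathbf 1_{A_{ij}}$, with signs chosen so that $x_i-x_j=\eta_{ij}$ on $H$. Then $|x|_D^2\lesssim_NB\sum(\kappa_i:\kappa_j)\eta_{ij}^2$. Take $y=g-x$ in (2.6) and minimize over each $\eta_{ij}$. This gives

$$F_k(D,C)\lesssim_N\sum_{ij\in H}f_k\big(B(\kappa_i:\kappa_j),r_{ij}\big)\ell_{ij}\ell_{ij}^t,$$

which also holds for $k=J$.

Now $f_k(B\kappa,r)\le Bf_k(\kappa,r)$, whereas $f(B\kappa,r)\lesssim\sqrt Bf(\kappa,r)$ by (2.8). Both functions are subadditive in $r$. By (3.2) and monotonicity, $f_k(\kappa_i:\kappa_j,r_{ij}^m)\ell_{ij}\ell_{ij}^t\le F_k(D,C_m)$. Both assertions follow. □

**Theorem 3.1.** *For every partition, the supremum of $K$ over all exchange coefficients satisfies*

$$\min\{\sqrt B,h^{-1}\}\lesssim_N\sup_rK\lesssim_NB.$$

*If there are no cross points, then $\sup_rK\simeq_N\min\{\sqrt B,h^{-1}\}$.*

*In particular, for fixed $N$ and a family of conductivities, convergence is uniform in the family, in $h$ and in the exchange coefficients if and only if $B$ is bounded on the family.*

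*Proof.* Without cross points, Lemma 3.1 gives $Y_\Gamma\lesssim_N\sqrt B(Y_m+Y_{m'})$. The upper bound for this case follows from Theorem 2.2.

For a general partition, let $q_k$ be the $L^2(\Omega)$ projection of $v$ onto $V_k$. Since $D$ is constant, Lemma 2.2 with $\omega=\Omega$ gives

$$\sum_{m,k}h_k^{-1}\|v-q_k\|_{D,\Gamma_m}^2\lesssim|v|_a^2. \tag{3.3}$$

At an interface node $z$ of level $k<J$, let $t_k(z)$ minimize (2.6) for $g=q_k(z)$ and $C=\sum_{m:z\in\Gamma_m}C_m$. Put $t_J=v$. Applying Lemma 3.1 at each node, we obtain

$$\sum_m\big(h_k^{-1}\|q_k-t_k\|_{D,\Gamma_m}^2+h_k\|t_k\|_{C_m,\Gamma_m}^2\big)\lesssim_NB\sum_m\|q_k\|_{F_k(D,C_m),\Gamma_m}^2.$$

We have $F_k(D,C_m)\le h_k^{-1}D$ for $k<J$, and $q_J=v$. By (3.3) and Lemma 2.2, the sum of the right side over $k$ is therefore

$$\lesssim B\Big(|v|_a^2+\sum_m\|v\|_{Y_m,\Gamma_m}^2\Big)\lesssim B|v|_a^2.$$

Lemma 2.3 and (3.3) now give $K\lesssim_NB$.

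For the lower bound we may assume $B>1$. Take a path attaining (3.1), and put $\kappa_*=\min\{\kappa_{i_0},\kappa_{i_q}\}$. Some interior vertex $i_l$ has conductivity $\kappa_*/B$. In $\Omega_1$, give weight $\kappa_*$ to the path edges from $i_0$ to $i_l$. In all other subdomains, give that weight to the path edges from $i_l$ to $i_q$. All remaining weights are zero.

Let $\nu\ge1$ be the level associated with the pair $(\kappa_*/B,\kappa_*)$. Let the components $i_0,\dots,i_{l-1}$ of $v$ equal one on $\Omega$. Let component $i_l$ equal $1-Z_\nu1$ on $\Omega_1$ and zero elsewhere, and let the other components vanish. By (2.3), (2.7) and (2.8),

$$|v|_a^2\lesssim f(\kappa_*/B,\kappa_*)\lesssim\kappa_*(B^{-1/2}+h).$$

On an interface $\Gamma\subset\Gamma_1$ the whole path is present, so $C_\Gamma\ge(\kappa_*/q)\ell_{i_0i_q}\ell_{i_0i_q}^t$. Since $D_\Gamma=2D$, Theorem 2.1 and (3.2) give

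$$\|v\|_*^2\gtrsim f(\kappa_*,\kappa_*/q)\gtrsim\kappa_*/N.$$

Dividing the two estimates completes the proof. □

For $N\le2$ we always have $B=1$. Boundedness of $B$ resembles the quasi-monotonicity of Dryja, Sarkis and Widlund [5], but it concerns paths between phases. The conductivities here are constant in space.

**Example 1: three phases are enough for failure**

Let $G$ be the path $(1,2,3)$ and $D=\operatorname{diag}(1,\varepsilon,1)$ with $0<\varepsilon\le1$. Then $B=1/\varepsilon$. Already on an interval divided into two halves,

$$\sup_rK\simeq\min\{\varepsilon^{-1/2},h^{-1}\}.$$

For $D=\operatorname{diag}(\varepsilon,1,\varepsilon)$ the contrast is the same, but $B=1$ and convergence is uniform.

**Example 2: the bound $B$ is attained at a cross point**

Keep $D=\operatorname{diag}(1,\varepsilon,1)$ and divide $(-1,1)^3$ into eight unit cubes. Put $C_1=\ell_{12}\ell_{12}^t$ on $(0,1)^3$, $C_2=\ell_{23}\ell_{23}^t$ on $(-1,0)^3$, and $C_m=0$ elsewhere.

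Choose $\chi$ homogeneous of degree zero and smooth away from the origin, equal to one on the first cube and zero on the second. Then $\chi\in H^1(\Omega)$. Take $\chi_h\in S_J$ converging to $\chi$ in $H^1$, and put $v=(1,\chi_h,0)$. Thus $|v|_a^2\to\varepsilon\|\nabla\chi\|^2$.

Since $\mathcal N\subset V_0$, a minimizer in Lemma 2.1 may be assumed to sum exactly to $v$. Let $v_0$ be its coarse part and $y=v_0(0)$. By (2.4) and equivalence of norms on the coarsest mesh,

$$\|v\|_*^2\gtrsim|v_0|_a^2+\|v-v_0\|_{D,\Omega}^2\gtrsim(1-y_1)^2+(y_1-y_2)^2+(y_2-y_3)^2+y_3^2\ge\tfrac14.$$

Hence $\liminf_{h\to0}K\gtrsim B$.

## 4. A Uniformly Convergent Interface Correction

We return to arbitrary semidefinite $D_m,C_m$ and assume that there are no cross points. By Theorem 2.1, $\|v\|_*\simeq|v|_a$ whenever $v$ vanishes on the interfaces. It remains to correct the traces. We use multilevel extensions, as in [6], with a thickness adapted to each mode.

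For a level $k$ trace $t$, define $L_kt\in V$ in each mode of each subdomain by

$$L_kt=Z_{\max\{k,\nu\}}t.$$

On an interface between $\Omega_m$ and $\Omega_{m'}$, put $\hat Y_\Gamma=Y_m+Y_{m'}$. Diagonalize $(D_\Gamma,\hat Y_\Gamma)$, with entries $(\delta,\gamma)$. For each of these interface modes, let $\mu$ be the first $k<J$ with $\gamma h_k\le\delta$, or $J$ if there is none. Let $U_{\Gamma,k}$ be spanned by the basis vectors with $\mu\le k$.

The additional spaces are the range of the map $g\mapsto w_g$ in (2.12), and

$$W_{k,z}=\{L_k(c\phi_{k,z}):c\in U_{\Gamma,k}\},\qquad 0\le k\le J,$$

for the level $k$ nodes $z$ on each $\Gamma$. Denote all of them by $W_\alpha$, and let $T$ be the sum of the $a$-orthogonal projections onto them. Each $W_{k,z}$ has dimension at most $N$. A sum $\sum_kL_kt_k$ is formed in one coarse-to-fine pass, in which only the trace of a mode is prolonged until level $\nu$ is reached.

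**Lemma 4.1.** *Any $w_\alpha\in W_\alpha$ satisfy $|\sum w_\alpha|_a^2\lesssim\sum|w_\alpha|_a^2$. For every $v\in V$ there are $w_\alpha\in W_\alpha$ with $\sum w_\alpha=v$ on the interfaces and $\sum|w_\alpha|_a^2\lesssim|v|_a^2$.*

*Proof.* We first show that level $k$ traces $t_k$ with sum $t$ satisfy

$$\Big|\sum_kL_kt_k\Big|_a^2\lesssim\sum_\Gamma\Big(\|t\|_{\hat Y_\Gamma,\Gamma}^2+\sum_kh_k^{-1}\|t_k\|_{D_\Gamma,\Gamma}^2\Big). \tag{4.1}$$

In a mode on $\Omega_m$, the function on the left is $Z_\nu t'+\sum_{k>\nu}Z_kt_k$, where $t'=\sum_{k\le\nu}t_k$. Put $b=\kappa\sum_kh_k^{-1}\|t_k\|_{\Gamma_m}^2$. By (2.2) and (2.3), $\kappa\|\nabla\sum_{k>\nu}Z_kt_k\|_{\Omega_m}^2\lesssim b$. The Cauchy-Schwarz inequality and (2.7) give

$$\rho\Big\|\sum_{k>\nu}Z_kt_k\Big\|_{\Omega_m}^2+\rho h_\nu\|t-t'\|_{\Gamma_m}^2\lesssim\rho h_\nu^2\sum_{k>\nu}h_k^{-1}\|t_k\|_{\Gamma_m}^2\le b.$$

The energy of $Z_\nu t'$ is $\lesssim\rho h_\nu\|t'\|_{\Gamma_m}^2+b$. This follows from (2.7) if $\nu\ge1$, and from $t'=t_0$ if $\nu=0$. Together with (2.8), these bounds prove (4.1).

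Next, for $z\in\Gamma$,

$$|L_k(c\phi_{k,z})|_a^2\simeq h_k^{d-1}\big(|c|_{\hat Y_\Gamma}^2+h_k^{-1}|c|_{D_\Gamma}^2\big). \tag{4.2}$$

The upper bound is a case of (4.1). For the lower bound, consider a subdomain mode with coefficient one. Its energy is $\simeq h_k^{d-1}(\kappa/h_k+\rho h_k)$ if $k\ge\nu$, and $\gtrsim h_k^{d-1}\rho h_\nu$ if $k<\nu$. By (2.7), it is $\gtrsim h_k^{d-1}(\rho h_\nu+\kappa/h_k)$ in both cases.

Now let $t_k$ take values in $U_{\Gamma,k}$. In an interface mode, $t_k=0$ for $k<\mu$. If $\mu=J$, then $t=t_J$. Otherwise

$$\gamma\|t\|_\Gamma^2\le2\gamma h_\mu\sum_kh_k^{-1}\|t_k\|_\Gamma^2\le2\delta\sum_kh_k^{-1}\|t_k\|_\Gamma^2.$$

With (4.1) and (4.2), this proves the first assertion. The single term $w_g$ is handled by the triangle inequality.

For the second assertion, let $g_\Gamma$ be the mean of $v$ on $\Gamma$. By Jensen's inequality, (2.11) and (2.12), we have $|w_g|_a\lesssim|v|_a$. Put $t=v-g$ on the interfaces. In each interface mode set

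$$t_k=0\quad(k<\mu),\qquad t_\mu=\Pi_\mu t,\qquad t_k=(\Pi_k-\Pi_{k-1})t\quad(k>\mu).$$

These terms are orthogonal, and $\delta/h_\mu\le\delta+2\gamma$. Hence

$$\sum_k(\gamma+\delta/h_k)\|t_k\|_\Gamma^2\lesssim(\gamma+\delta)\|t\|_\Gamma^2+\delta\sum_kh_k^{-1}\|v-\Pi_kv\|_\Gamma^2.$$

Summed over modes and interfaces, the right side is $\lesssim|v|_a^2$ by Lemma 2.2, the trace and Poincaré inequalities, and (2.10). Split each $t_k$ into nodal terms and use (4.2). □

**Theorem 4.1.** *Assume that there are no cross points. There are $\tau_0,c>0$, independent of $h$, $N$ and all coefficients, such that*

$$|E(I-\tau T)|_a^2\le\frac1{1+c\tau},\qquad 0<\tau\le\tau_0.$$

*Proof.* The first part of Lemma 4.1 gives $|Te|_a^2\lesssim a(Te,e)$. We can therefore choose $\tau_0\le1$ with $0\le\tau_0T\le I$. For $v=(I-\tau T)e$,

$$|e|_a^2-|v|_a^2\ge\tau a(Te,e)\ge\tau a(Tv,v).$$

Take $w=\sum w_\alpha$ from the second part of the lemma. Then $|w|_a\lesssim|v|_a$ and $v-w$ vanishes on the interfaces, so $\|v-w\|_*\lesssim|v|_a$. Two applications of the Cauchy-Schwarz inequality give

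$$|v|_a^2=a(v,w)+a(v,v-w)\lesssim\Big(a(Tv,v)^{1/2}+\big(|v|_a^2-|Ev|_a^2\big)^{1/2}\Big)|v|_a.$$

It follows that $|Ev|_a^2\le|v|_a^2\lesssim\tau^{-1}(|e|_a^2-|Ev|_a^2)$, which is the assertion. □

## 5. An Illustration from Battery Modeling

The model in [11] has three layers: an anode $\Omega_a$, a separator $\Omega_s$ and a cathode $\Omega_c$. Its unknowns are the electrolyte and solid potentials. With all material parameters restored and positive, it is (1.1) with

$$D_m=\operatorname{diag}(\sigma_m,\kappa_m),\quad C_m=r_m\ell_{12}\ell_{12}^t\quad(m=a,c),\qquad D_s=\operatorname{diag}(\sigma_s,0),\quad C_s=0.$$

The fictitious solid unknowns in the separator belong to $\mathcal N$. In [11], all $\sigma_m$ and $r_m$ equal one, and a space of piecewise constants is used in place of our exact coarsest solve.

**Theorem 5.1.** *For this model,*

$$K\simeq\max_{m=a,c}\frac{f\big((\sigma_m+\sigma_s):\kappa_m,\ r_m\big)}{f(\sigma_m:\kappa_m,\ r_m)},$$

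*and*

$$\sup_{\kappa_a,\kappa_c,r_a,r_c}K\simeq\min\Big\{\Big(1+\frac{\sigma_s}{\min\{\sigma_a,\sigma_c\}}\Big)^{1/2},\ h^{-1}\Big\}.$$

*Proof.* We have $Y_s=0$. By (3.2), on the interface of electrode $m$, the matrix $Y_\Gamma$ is $Y_m$ times the displayed ratio. Thus $\Lambda$ is at most the larger ratio. Equality follows by taking $g=(0,1)$ on one interface and $g=0$ on the other. Theorem 2.2 gives the first formula.

The upper bound in the second formula follows from (2.8), from $\Lambda\le2/h$, and from

$$(\sigma_m+\sigma_s):\kappa_m\le(1+\sigma_s/\sigma_m)(\sigma_m:\kappa_m).$$

For the lower bound take $\kappa_m=r_m=\sigma_m+\sigma_s$. □

For a constant electrolyte conductivity, convergence is therefore uniform in all remaining parameters.

This conclusion depends on the separator. Suppose that the electrodes touch, while their solid phases remain insulated from each other. There are then three unknowns, and

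$$D_a=\operatorname{diag}(\kappa,1,0),\quad D_c=\operatorname{diag}(0,1,\kappa),\quad C_a=r\ell_{12}\ell_{12}^t,\quad C_c=r\ell_{23}\ell_{23}^t,$$

with $\kappa\ge1$ and $r>0$. Put $L=\ell_{12}\ell_{12}^t+\ell_{23}\ell_{23}^t$. The computation behind (3.2) gives $Y_a+Y_c\simeq f(1,r)L$. Taking $y_2=g_2$ in (2.6) gives $Y_\Gamma\le f(\kappa,r)L$. Since $L\ge\frac12\ell_{13}\ell_{13}^t$, we also have $Y_\Gamma\ge\frac12f(\kappa,r)\ell_{13}\ell_{13}^t$. Testing with $g=(1,0,0)$ in Theorem 2.2 yields

$$K\simeq\frac{f(\kappa,r)}{f(1,r)}.$$

For $r=\kappa$ this has order $\min\{\sqrt\kappa,h^{-1}\}$. The correction of Theorem 4.1 removes the deterioration in both models.

## 6. Proof of Lemma 2.3

We first bound $\|v\|_*$ in terms of an arbitrary sequence $s_k\in V_k$ with $s_J=v$. Put $v_0=s_0$ and $v_k=s_k-s_{k-1}$. In a fixed mode of $\Omega_m$, we use the same letters for the scalar coordinates and write $\|\cdot\|$ for the $L^2(\Omega_m)$ norm. Set $\theta_k=\min\{1,4^{\nu-k}\}$ and

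$$\Psi=\kappa\|\nabla s_0\|^2+\rho\|s_0\|^2+\sum_{k\ge1}(\kappa h_k^{-2}+\rho)\|v_k\|^2+\rho\sum_{k\ge1}\theta_k\|s_{k-1}\|^2.$$

**Lemma 6.1.** *We have $\|v\|_*^2\lesssim\sum\Psi$, where the sum is over all subdomains and their modes.*

*Proof.* Split each $v_k$, $k\ge1$, into nodal terms and apply Lemma 2.1. The coarsest space contributes $|s_0|_a^2$. At a level $k$ node, the sum $\sum_{\beta\ge\alpha}v_\beta$ consists of $s_{k-1}$ and some nodal terms of $v_k$. Only boundedly many of these terms overlap the given nodal space. Thus (2.4) gives

$$\|v\|_*^2\lesssim|s_0|_a^2+\sum_{k\ge1}\big(\|v_k\|_k^2+p_k\big),\qquad p_k=\sum_z|P_{k,z}s_{k-1}|_a^2.$$

Represent each $P_{k,z}s_{k-1}$ in its nodal space, and let $w\in V_k$ be the sum. Then $p_k=a(s_{k-1},w)\simeq\|w\|_k^2$.

By (2.7), $\rho\le\theta_k(\kappa h_k^{-2}+\rho)$. Use this for the exchange part of $a(s_{k-1},w)$, and use (2.2) for the gradient part. The Cauchy-Schwarz inequality and division by $\|w\|_k$ give

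$$p_k\lesssim\sum_{m,\ \mathrm{modes}}\Big[\kappa\Big(\sum_{l<k}2^{-(k-l)/2}\|\nabla v_l\|\Big)^2+\rho\theta_k\|s_{k-1}\|^2\Big].$$

Sum over $k$. By Young's inequality the gradient terms are $\lesssim\kappa\sum_l\|\nabla v_l\|^2$, and the inverse inequality for $l\ge1$ completes the proof. □

We now choose the sequence. With $Q_k$ the projection on $\Omega_m$, define in each mode

$$s_k=\begin{cases}Z_kt_k,&k<\nu,\\ Q_kv+Z_k(t_k-Q_kv),&k\ge\nu.\end{cases}$$

The modes and their levels $\nu$ differ between subdomains, but the vector trace of $s_k$ is $t_k$ from every side. Hence $s_k\in V_k$. Also $s_J=v$. For the fixed mode put

$$\eta=\kappa\|\nabla v\|^2+\rho\|v\|^2+\sum_k\big(\kappa h_k^{-1}\|v-t_k\|_{\Gamma_m}^2+\rho h_k\|t_k\|_{\Gamma_m}^2\big).$$

**Lemma 6.2.** *For this sequence, $\Psi\lesssim\eta$.*

*Proof.* By (2.3),

$$\rho\sum_{k<\nu}\|s_k\|^2\lesssim\eta. \tag{6.1}$$

For $k\ge\nu$,

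$$\|v-s_k\|^2\lesssim\|v-Q_kv\|^2+h_k\|v-t_k\|_{\Gamma_m}^2+h_k\|v-Q_kv\|_{\Gamma_m}^2.$$

If $\nu<J$, then $\rho\le\kappa h_k^{-2}$ on these levels. If $\nu=J$, the only such level has $v-s_J=0$. In either case, (2.1) and Lemma 2.2 give

$$\sum_{k\ge\nu}(\kappa h_k^{-2}+\rho)\|v-s_k\|^2\lesssim\eta. \tag{6.2}$$

In particular,

$$\rho\|s_k\|^2\lesssim\eta\qquad\text{for every }k. \tag{6.3}$$

Consider the terms of $\Psi$ in turn. By (2.7), the increments with $1\le k\le\nu$ contribute $\lesssim\rho\sum_{k\le\nu}\|s_k\|^2$, which is $\lesssim\eta$ by (6.1) and (6.3). The increments with $k>\nu$ are bounded by (6.2). The last sum in $\Psi$ is bounded by (6.1), (6.3) and $\sum_{k>\nu}\theta_k\le1/3$. The term $\rho\|s_0\|^2$ is covered by (6.3).

It remains to bound $\kappa\|\nabla s_0\|^2$. If $\nu\ge1$, it is $\lesssim\rho\|s_0\|^2$ by (2.3) and (2.7). If $\nu=0$, let $\bar v$ be the mean of $v$ on $\Omega_m$. The inverse and Poincaré inequalities give

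$$\|\nabla s_0\|\lesssim\|s_0-\bar v\|\lesssim\|s_0-v\|+\|\nabla v\|,$$

and (6.2) applies. □

The sum of $\eta$ over all subdomains and modes is the right side of (2.9). Lemma 2.3 therefore follows from Lemmas 6.1 and 6.2.
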